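# A Sharp a Priori Exponential Tail Bound for $k$-Folds Cross-Validation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the deviation of the $k$-fold cross-validation (KFCV) estimate from the true risk of the hypothesis returned by a stable learning rule. At confidence $1-e^{-q}$, existing bounds multiply the $L_q$-stability coefficient for the removal of a fold by $\sqrt{kq}$, or by at least $q$. We show that a constant suffices. We first prove an exponential Efron-Stein type inequality for averages of held-out sums. We then deduce that, for bounded losses and $k\le\sqrt{n/q}$, the deviation is at most a universal constant times $\bar\beta_q+\sqrt{q/n}$. Here $\bar\beta_q$ has the order of the $L_q$-stability coefficient whenever that coefficient grows at most linearly in $q$. This bound is optimal, and with one additional term it holds for every $k$.

## 1 Introduction

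KFCV splits $n$ examples into $k$ folds of size $m=n/k$ and tests each fold on a hypothesis trained without it. The $k$ test errors are dependent, and the usual way to control this dependence is through the stability of the learning rule. Let $\beta_q(n,m)$ be the $L_q$ norm of the change in the error on a fresh fold when $m$ of the $n$ training examples are removed. We ask how large a multiple of this coefficient is needed to bound the deviation of the KFCV estimate with probability $1-e^{-q}$.

Kale et al. [2011], Kumar et al. [2013] and Bayle et al. [2020] control the variance of the estimate through mean-square notions of stability. Building on Celisse and Guedj [2016], Abou-Moustafa and Szepesvári [2017, Theorem 4] gave a distribution-dependent exponential bound. Their two assumptions yield
$$
\sqrt k\,\beta_q(n-m,m)\le\rho_1(q),\qquad \sqrt n\,\beta_q(n,1)\le\rho_2(q)\qquad(q\ge2),\tag{1}
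$$
where $\rho_l(q)=(qu_l)^{1/4}\vee(qw_l)^{1/2}$ for constants $u_l,w_l$. After its free parameter is optimized, their bound has the order of the first three terms of
$$
\beta_2(n,m)+\sqrt q\,\rho_1(q)+\sqrt q\,\rho_2(q)+\sqrt{q/n}.\tag{2}
$$
The last term is missing from their statement but is necessary, since all the coefficients vanish for a rule that ignores its input. (The proof of their Lemma 2 treats errors on two different folds as errors on the same fold.) We therefore compare with (2), in which the multiplier on $\beta_q(n-m,m)$ is $\sqrt{kq}$.

Sharper tools have appeared since. For uniformly stable rules [Bousquet and Elisseeff, 2002] with coefficient $\gamma$, Feldman and Vondrák [2018, 2019] and Bousquet et al. [2020] reduced the stability term to $q\gamma\log n$. Yuan and Li [2023] extended this to $L_q$-stability. Nguyen-Cung and Nguyen [2026a,b] removed the factor $\log n$ for worst-case coefficients. If these inequalities are applied with the folds as the independent variables, the stability term is $q\beta_q\log k$, or $q$ times a worst-case coefficient. The factor $q$ cannot be removed from the inequalities themselves [Dewasurendra, 2026, Nguyen-Cung and Nguyen, 2026b].

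In this work we show that it can be removed for KFCV. For $k\le\sqrt{n/q}$ we obtain the optimal order
$$
\bar\beta_q(n,m)+\sqrt{q/n},\qquad\text{where}\quad\bar\beta_q=\sup_{r\ge q}\frac qr\,\beta_r .
$$
For example, sub-Gaussian stability now gives a deviation of order $\sqrt q$, where (2) gives $q$ and the later $L_q$ inequalities give $q^{3/2}$. The gain comes from stability under the removal of $m$ examples that need not form a fold, which is automatic for permutation-invariant rules. We prove that stability under the removal of folds alone is insufficient.

The closest method is that of Nguyen-Cung and Nguyen [2026a]. They pass to the discrete cube using two copies of the sample, and there count the fixed points of a random threshold map. We use the same passage and a smoothed threshold map. Having no worst-case Lipschitz condition, we replace the counting by a contraction argument in relative entropy. Our shift of a Gaussian vector is inspired by the change of variables of Ramer [1974], and our random splitting of coordinates is a standard decoupling device [de la Peña and Giné, 1999].

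## 2 Setup and Notations

Let $X_1,X_2,\ldots$ be *i.i.d* examples from a distribution $\mathscr P$ on $\mathcal X$. We write $[n]=\{1,\ldots,n\}$, $X_I$ for the subsequence indexed by $I$, and $\mathcal S_n=X_{[n]}$. The sequence $\mathcal S_n$ with the positions in $U$ removed is $\mathcal S_n^{-U}$.

A learning rule is a deterministic map $\mathtt A:\cup_{n\ge0}\mathcal X^n\to\mathcal H$, and the loss is $\ell:\mathcal H\times\mathcal X\to[0,1]$. The risk of a fixed hypothesis $h$ is $R(h)=\mathbb E\,\ell(h,X)$, where $X\sim\mathscr P$. All functions are assumed measurable. The letters $c,C$ denote positive universal constants.

### 2.1 Risk Estimators

Let $\widehat R(h,\mathcal F)$ be the mean loss of $h$ on a sequence $\mathcal F$. Assume $n=km$ with $k\ge2$, and let $F_1,\ldots,F_k$ be the consecutive blocks of length $m$ in $[n]$. The KFCV estimate and the average risk of its $k$ hypotheses are
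$$
\widehat R_{\rm CV}=\frac1k\sum_{j=1}^k\widehat R\big(\mathtt A(\mathcal S_n^{-F_j}),X_{F_j}\big),\qquad
\overline R=\frac1k\sum_{j=1}^kR\big(\mathtt A(\mathcal S_n^{-F_j})\big).
$$
Our object of study is $\Delta=|\widehat R_{\rm CV}-R(\mathtt A(\mathcal S_n))|$.

## 3 Stability of Learning Rules

**Norms of RVs:** For a real random variable (RV) $Y$ and $q\ge1$, let
$$
\|Y\|_q=(\mathbb E|Y|^q)^{1/q},\qquad [Y]_q=\sup_{r\ge q}\frac qr\|Y\|_r .
$$
Both are norms, and conditional expectations do not increase them. Throughout, $\mathcal F'\sim\mathscr P^m$ is independent of the other examples.

**Definition 1** ($L_q$-stability Coefficients)**.** *For $N\ge m$, let*
$$
\beta_q(N,m)=\max_{U\subset[N],\,|U|=m}\big\|\widehat R(\mathtt A(\mathcal S_N),\mathcal F')-\widehat R(\mathtt A(\mathcal S_N^{-U}),\mathcal F')\big\|_q ,
$$
*and let $\bar\beta_q(N,m)=\sup_{r\ge q}(q/r)\beta_r(N,m)$.*

For permutation-invariant rules the choice of $U$ is irrelevant, and $\beta_q$ is the coefficient of Abou-Moustafa and Szepesvári [2017]. If $\beta_r\le\rho(r)$ for $r\ge q$ and $\rho(r)/r$ is nonincreasing, then $\bar\beta_q\le\rho(q)$. So passing to $\bar\beta_q$ costs nothing under assumptions such as (1).

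The fluctuations of KFCV will depend only on the following centered quantity. Write $\widehat R^\circ(h)=\widehat R(h,\mathcal F')-R(h)$.

**Definition 2** (Centered Coefficient)**.** *Let*
$$
B_q=\max_{I,I'}\big[\widehat R^\circ(\mathtt A(X_I))-\widehat R^\circ(\mathtt A(X_{I'}))\big]_q ,
$$
*where $I,I'\subset[2n]$ have size $n-m$ and $|I\setminus I'|\le m$.*

**Lemma 1.** *For $q\ge2$,*
$$
B_q\le4\min\{\bar\beta_q(n-m,m),\ \bar\beta_q(n,m)\}.
$$
*If $\mathtt A$ is permutation invariant, and replacing one of $n-m$ training examples changes every loss by at most $\gamma$, then also $B_q\le3q\gamma$.*

Proofs not given in the text are in the Appendix.

## 4 Main Tool

Let $\sigma$ be uniform on $\{-1,1\}^n$, and fix $0<p\le1/4$. A *$p$-random set* contains each element of $[n]$ independently with probability $p$. Let $G,G'$ be $p$-random sets, with $\sigma,G,G'$ independent. We write $\mathbb E_G$ for the average over $G$ alone.

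### 4.1 An Exponential Efron-Stein Inequality for Held-Out Sums

For every $U\subset[n]$ and $i\in U$, let $b_i^U:\{-1,1\}^n\to[-\frac12,\frac12]$ be a function that does not depend on the coordinates in $U$. Define
$$
Z(\sigma)=\mathbb E_G\sum_{i\in G}\sigma_i\,b_i^G(\sigma),\qquad
V(\sigma,G,G')=\sum_{i\in G}\big(b_i^G(\sigma)-b_i^{G\cup G'}(\sigma)\big)^2 .
$$
Thus $Z$ is a held-out sum averaged over the test set, and $V$ measures how its coefficients react when a second set is withheld.

**Theorem 1.** *For $|\lambda|\le1/28$,*
$$
\log\mathbb E\,e^{\lambda Z}\le4\lambda^2p^2n+\log\mathbb E\exp\big(6144\,\lambda^2V\big).\tag{3}
$$

A single held-out sum has variance factor of order $pn$. Theorem 1 lowers this to $p^2n$, the order obtained when the coefficients are constants. The only price is the term in $V$, which involves one test set and one removed set and has no multiplier depending on $n$ or $p$.

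## 5 An Exponential Tail Bound for KFCV

We use the decomposition
$$
\Delta\le\mathrm I+\mathrm{II},\qquad \mathrm I=|\widehat R_{\rm CV}-\overline R|,\qquad \mathrm{II}=|\overline R-R(\mathtt A(\mathcal S_n))|.\tag{4}
$$
Centering at the random quantity $\overline R$ avoids paying for fluctuations that the estimate and the risk share.

### 5.1 Deriving the Upper Bounds for Terms I and II

For Term I, we compare the fixed folds with a random test set and then apply Theorem 1.

**Lemma 2.** *For $q\ge2$,*
$$
\|\mathrm I\|_q\le C\Big(B_q+\sqrt{q/n}+\sqrt{qB_q/m}\Big).
$$

Term II is elementary. The second bound below serves only for the comparison with (2).

**Lemma 3.** *For $q\ge2$, $\|\mathrm{II}\|_q\le D_q$, where*
$$
D_q=\min\Big\{\beta_q(n,m),\ \ \beta_2(n,m)+2\sqrt{qk}\,\beta_q(n-m,m)+2\sqrt{qn}\,\beta_q(n,1)\Big\}.
$$

### 5.2 Main Result

**Theorem 2.** *Let $\mathtt A$ be any learning rule, let $n=km$ with $k\ge2$, and for $\delta\in(0,1)$ put $q=\max\{2,\log(1/\delta)\}$. With probability at least $1-\delta$,*
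$$
\big|\widehat R_{\rm CV}-R(\mathtt A(\mathcal S_n))\big|\le eD_q+C\left(B_q+\sqrt{\frac qn}+\sqrt{\frac{qB_q}m}\right).\tag{5}
$$
*In particular, if $k\le\sqrt{n/q}$, then with probability at least $1-\delta$,*
$$
\big|\widehat R_{\rm CV}-R(\mathtt A(\mathcal S_n))\big|\le C\left(\bar\beta_q(n,m)+\sqrt{\frac qn}\right).\tag{6}
$$
*The same expressions bound $\|\Delta\|_q$.*

*Proof.* Insert Lemmas 2 and 3 in (4), and use Markov's inequality in the form $\mathbb P(\Delta>e\|\Delta\|_q)\le e^{-q}$. For (6), note that $\sqrt{qB_q/m}\le B_q+q/m$ and $q/m=qk/n\le\sqrt{q/n}$, and apply Lemma 1. □

For permutation-invariant rules satisfying (1), inequality (5) implies (2) up to a constant for every $k$. Indeed, $B_q\le4\rho_1(q)/\sqrt k$ and $\sqrt{qB_q/m}\le\sqrt{q/n}+\sqrt{qk}\,B_q$. When $k\le\sqrt{n/q}$, the theorem gives considerably more.

- If the first condition in (1) is imposed at sample size $n$, the second can be dropped, and the whole bound has order $\rho_1(q)/\sqrt k+\sqrt{q/n}$. Its stability term is smaller than $\sqrt q\,\rho_1(q)$ in (2) by the factor $\sqrt{kq}$. It is smaller than what $q\beta_q\log k$ gives by the factor $q\log k$.
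- If $\beta_r(n,m)\le s_0+s_1\sqrt r+s_2r$ for all $r\ge2$, the deviation is at most $C\big(s_0+(s_1+n^{-1/2})\sqrt q+s_2q\big)$. So KFCV inherits the sub-gamma parameters of the stability variable.
- For permutation-invariant uniformly stable rules, Lemmas 1 and 2 recover the logarithm-free order $q\gamma+\sqrt{q/n}$ for Term I.

### 5.3 Lower Bounds

Inequality (6) is optimal, and its stability term is needed even when Term II vanishes.

**Proposition 1.** *Let $q\ge2$ and $2\le k\le\sqrt{n/q}$.*

*(a) For $t\in[0,1]$, the supremum of $\|\Delta\|_q$ over all learning problems and rules with $\bar\beta_q(n,m)\le t$ lies between $c(t+\sqrt{q/n})$ and $C(t+\sqrt{q/n})$.*

*(b) For $q/m\le t\le\sqrt{q/m}$, there are a classification problem and a permutation-invariant rule with $\mathrm{II}=0$, $\bar\beta_q(n,m)\le Ct$ and $\|\Delta\|_q\ge ct$.*

The next result shows that (6) cannot follow from an argument that only removes whole folds.

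**Proposition 2.** *Let $\bar\beta_q^{\rm fold}(n,m)$ be defined as $\bar\beta_q(n,m)$, but with $U$ restricted to $F_1,\ldots,F_k$. Let $q$ be a sufficiently large integer, $k=q^2$, and $m\ge q^3$ odd, so that $k\le\sqrt{n/q}$. There are a learning problem and an order-dependent rule with*
$$
\|\Delta\|_q\ge c\,\frac{\sqrt q}{\log q}\Big(\bar\beta_q^{\rm fold}(n,m)+\sqrt{q/n}\Big).
$$

## 6 Concluding Remarks and Outlook

With up to $\sqrt{n/q}$ folds, the worst-case error of KFCV has the order of the sampling error of $n$ independent observations plus the effect of removing $m$ training examples. The number of folds matters only through this effect.

The result has three limitations. First, the last term in (5) can dominate when $1/k<B_q<q/m$, which requires $k>\sqrt{n/q}$. We do not claim optimality there, and for the deleted estimate the earlier bounds that are linear in the stability coefficient can be better. Second, like the assumptions (1), the coefficient $\bar\beta_q$ involves moments above $q$. We do not know whether $\beta_q$ alone suffices in (6). Third, our constants are large, so the theorem identifies the order of the deviation but does not give a practical confidence interval.

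## Appendix

We use two standard results. For probability measures $\mu\ll\mu_0$ and bounded $Y$,
$$
\mathbb E_\mu Y\le\mathrm{KL}(\mu\|\mu_0)+\log\mathbb E_{\mu_0}e^Y,\tag{7}
$$
with equality when $d\mu\propto e^Yd\mu_0$ [Boucheron et al., 2013, Section 4.9]. For martingale differences $d_j$ and $r\ge2$ [Rio, 2009],
$$
\Big\|\sum_jd_j\Big\|_r^2\le(r-1)\sum_j\|d_j\|_r^2.\tag{8}
$$

### Proof of Lemma 1

The sets $I,I'$ have a common subset of size $n-2m$ and a common superset of size $n$. The triangle inequality through either one gives
$$
\big[\widehat R(\mathtt A(X_I),\mathcal F')-\widehat R(\mathtt A(X_{I'}),\mathcal F')\big]_q\le2\min\{\bar\beta_q(n-m,m),\bar\beta_q(n,m)\}.
$$
The difference of the risks is a conditional expectation of this RV, so centering at most doubles the bound.

For the second claim, fix a test point. The difference of the two losses has mean zero given $X_{I\cap I'}$, and is a sum of at most $2m$ martingale differences bounded by $\gamma$. By (8), its $r$-norm is at most $\gamma\sqrt{2rm}$. Centering doubles this, and (8) applied to the average over the $m$ test points multiplies it by $\sqrt{r/m}$. The result is at most $3r\gamma$. □

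### Proof of Theorem 1

Replacing $b$ by $-b$ if necessary, assume $\lambda>0$, and put $\theta=4\lambda\le1/7$. Define
$$
a_i(\sigma)=\mathbb E_G\,b_i^{G\cup\{i\}}(\sigma),\qquad\Lambda=\log\mathbb E\exp(384\,\theta^2V)\ge0 .
$$
Then $|a_i|\le\frac12$, the function $a_i$ does not depend on $\sigma_i$, and $Z=p\sum_i\sigma_ia_i(\sigma)$.

Let $\nu$ be a law on the cube, with relative entropy $K$ from the uniform law. We will prove
$$
2\theta\,\mathbb E_\nu Z\le7K+5\Lambda+2p^2\theta^2n.\tag{9}
$$
Dividing by $8$ gives $\lambda\mathbb E_\nu Z-K\le\Lambda+4\lambda^2p^2n$. The equality case of (7) then gives (3).

**An auxiliary Gaussian vector.** By continuity, choose $s>0$ such that $\mathbb E\operatorname{sech}^2\xi=2p$ for $\xi\sim N(0,s^2)$. Since $\operatorname{sech}^2\xi\ge e^{-\xi^2}$, we have $2p\ge(1+2s^2)^{-1/2}$. As $p\le1/4$, this gives $s^{-2}\le11p^2$.

Let $\varphi$ be the density of $N(0,s^2I_n)$, and for $\xi\in\mathbb R^n$ let
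$$
\pi_\xi(\sigma)=\prod_i\frac{e^{\sigma_i\xi_i}}{2\cosh\xi_i}=\prod_i\frac{1+\sigma_i\tanh\xi_i}2 .
$$
Under $\mathbb P_0$, draw $\Xi\sim\varphi$ and then draw $\sigma,\tau$ independently from $\pi_\Xi$. The vector $\sigma$ is uniform. For the rest of this proof, $\mathbb P$ is the law with density $2^n\nu(\sigma)$ with respect to $\mathbb P_0$, so that $\sigma\sim\nu$ under $\mathbb P$. Put
$$
G=\{i:\sigma_i\ne\tau_i\},\qquad\omega_i=1-\sigma_i\tanh\Xi_i\in(0,2).
$$
Under either law, the pairs $(\Xi_i,\tau_i)$ are independent given $\sigma$, and $\Xi_i$ has conditional density $1+\sigma_i\tanh\xi$ with respect to $N(0,s^2)$. Hence
$$
\mathbb P(i\in G\mid\sigma,\Xi)=\omega_i/2,\qquad\mathbb E[\omega_i\mid\sigma]=2p,\qquad\mathbb E[\Xi_i\mid\sigma]=2ps^2\sigma_i,\tag{10}
$$
where the last identity is Gaussian integration by parts. In particular, $G$ is a $p$-random set independent of $\sigma$. Let $G'$ be another one, independent of everything else.

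The second derivative of $\log\cosh$ satisfies
$$
\operatorname{sech}^2(\Xi_i+t)\le e^{2|t|}\operatorname{sech}^2\Xi_i\le4\omega_i\qquad(|t|\le\theta).\tag{11}
$$

**Step 1: a decoupling estimate.** Let $Q(\sigma,\Xi,\tau)=\sum_i\omega_i(a_i(\sigma)-a_i(\tau))^2$. We claim that
$$
\log\mathbb E_0\,e^{3\theta^2Q}\le\Lambda.\tag{12}
$$
Let $J$ be an independent uniform subset of $[n]$, and let $y$ equal $\tau$ on $J$ and $\sigma$ off $J$. The value $a_i(y)$ does not depend on whether $i\in J$. Therefore $Q\le4\,\mathbb E_J(Q_1+Q_2)$, where
$$
Q_1=\sum_{i\notin J}\omega_i(a_i(\sigma)-a_i(y))^2,\qquad Q_2=\sum_{i\in J}\omega_i(a_i(\tau)-a_i(y))^2 .
$$
By the Jensen and Cauchy-Schwarz inequalities, $\mathbb E_0e^{3\theta^2Q}\le\max_l\mathbb E_0e^{24\theta^2Q_l}$.

Under $\mathbb P_0$, given $(J,\sigma,y)$, the weights $(\omega_i)_{i\notin J}$ are independent with mean $2p$. Each summand of $24\theta^2Q_1$ is at most $48\theta^2\le1$. Using $e^x\le1+2x$ on $[0,1]$, we get
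$$
\mathbb E_0e^{24\theta^2Q_1}\le\mathbb E_0\exp\big(96\,\theta^2p\,|a(\sigma)-a(y)|^2\big),
$$
where $|\cdot|$ is the Euclidean norm. Since $\sigma$ and $y$ agree off $G$, we have $b_i^{G'\cup G}(\sigma)=b_i^{G'\cup G}(y)$. Thus
$$
p\,|a(\sigma)-a(y)|^2\le\mathbb E_{G'}\sum_{i\in G'}\big(b_i^{G'}(\sigma)-b_i^{G'}(y)\big)^2\le2\,\mathbb E_{G'}\big[V(\sigma,G',G)+V(y,G',G)\big].
$$
Under $\mathbb P_0$, the pairs $(y,G)$ and $(\sigma,G)$ have the same law. The Jensen and Cauchy-Schwarz inequalities now give $\mathbb E_0e^{24\theta^2Q_1}\le e^\Lambda$.

For $Q_2$, condition on $(J,\tau,y)$ and use $\mathbb E_0[\omega_i\mid\tau_i]=\mathbb E_0[\operatorname{sech}^2\Xi_i\mid\tau_i]=2p$. The rest is identical, with $\tau$ in place of $\sigma$. This proves (12).

**Step 2: recovering $a(\sigma)$ after a shift.** Under $\mathbb P$, define
$$
H=\Xi-\theta a(\sigma),\qquad v_i(H)=\frac{\mathbb E[\omega_ia_i(\sigma)\mid H]}{\mathbb E[\omega_i\mid H]},\qquad\mathcal E=\theta^2\,\mathbb E\sum_i\omega_i\big(a_i(\sigma)-v_i(H)\big)^2 .
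$$
We take a version of $v$ with values in $[-\frac12,\frac12]^n$ everywhere, and abbreviate $a=a(\sigma)$ and $v=v(H)$.

Given $(\sigma,\Xi)$, draw $\sigma'$ from $\pi_{H+\theta v}=\pi_{\Xi+\theta(v-a)}$. Given $H$, the vector $\sigma'$ is independent of $(\sigma,\Xi)$, and $v_i$ minimizes the conditional weighted squared error. Hence $\mathcal E\le\theta^2\,\mathbb E\,Q(\sigma,\Xi,\sigma')$.

In one coordinate,
$$
\mathrm{KL}(\pi_{\xi+t}\|\pi_\xi)=\log\cosh\xi-\log\cosh(\xi+t)+t\tanh(\xi+t).
$$
This is a Taylor remainder, which by (11) is at most $2\omega_it^2$ when $\xi=\Xi_i$ and $|t|\le\theta$. By the chain rule, the law of $(\sigma,\Xi,\sigma')$ has relative entropy at most $K+2\mathcal E$ from the $\mathbb P_0$-law of $(\sigma,\Xi,\tau)$. So (7) and (12) give $3\mathcal E\le K+2\mathcal E+\Lambda$. Since $\mathcal E$ is finite,
$$
\mathcal E\le K+\Lambda.\tag{13}
$$

**Step 3: a change of variables.** Under $\mathbb P$, the pair $(\sigma,H)$ has density $2^n\nu(\sigma)\varphi(\Xi)\pi_\Xi(\sigma)$, where $\Xi=H+\theta a(\sigma)$. Its relative entropy from the probability density $\varphi(H)\pi_{H+\theta v(H)}(\sigma)$ is nonnegative:
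$$
0\le K+\mathbb E\log\frac{\varphi(\Xi)}{\varphi(H)}+\mathbb E\log\frac{\pi_\Xi(\sigma)}{\pi_{\Xi+\theta(v-a)}(\sigma)} .
$$
By (10), the second term equals
$$
-2\theta\,\mathbb EZ+\frac{\theta^2}{2s^2}\mathbb E|a|^2\le-2\theta\,\mathbb EZ+2p^2\theta^2n .
$$
Since $\sigma_i-\tanh\Xi_i=\sigma_i\omega_i$, Taylor's formula and (11) bound the third term by $\mathcal R+2\mathcal E$, where
$$
\mathcal R=\theta\,\mathbb E\sum_i\sigma_i\omega_i(a_i-v_i)=2\theta\,\mathbb E\sum_{i\in G}\sigma_i\big(b_i^G(\sigma)-v_i\big).
$$
The last equality uses (10) and $\mathbb E\sum_{i\in G}\sigma_ia_i=\mathbb EZ=\mathbb E\sum_{i\in G}\sigma_ib_i^G$. Therefore
$$
2\theta\,\mathbb EZ\le K+2p^2\theta^2n+2\mathcal E+\mathcal R.\tag{14}
$$

**Step 4: bounding $\mathcal R$.** Let $W=\sigma+\tau$, which determines $G$ and the coordinates of $\sigma$ off $G$. Then $\hat a_i=b_i^{G\cup\{i\}}(\sigma)$ is a function of $W$. Put $\mathcal D=p\theta^2\,\mathbb E|\hat a-a|^2$.

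Let $\mu$ be the law of $(\sigma,\tau,H)$ under $\mathbb P$, and let $\mu_0$ be the law of $(\sigma,\tau,\Xi-\theta\hat a)$ under $\mathbb P_0$. Under both $\mathbb P$ and $\mathbb P_0$, given $(\sigma,\tau)$, the $\Xi_i$ are independent with densities proportional to $e^{-\Phi_i}$, where
$$
\Phi_i(\xi)=\frac{\xi^2}{2s^2}-W_i\xi+2\log\cosh\xi .
$$
Set $t_i=\theta(\hat a_i-a_i)$. Since $\mathbb E[\Phi_i'(\Xi_i)\mid\sigma,\tau]=0$, inequality (11) gives
$$
\begin{aligned}
\mathrm{KL}(\mu\|\mu_0)&=K+\mathbb E\sum_i\big[\Phi_i(\Xi_i+t_i)-\Phi_i(\Xi_i)\big]\\
&\le K+\mathbb E\sum_it_i^2\Big(\frac1{2s^2}+4\omega_i\Big)\le K+10\,\mathcal D .
\end{aligned}
$$
In the last step we used that, given $\sigma$, the RV $t_i$ depends only on $G\setminus\{i\}$, and so is independent of $(\Xi_i,\tau_i)$.

Under $\mu_0$, given $W$ and the third component $h$, the signs $(\sigma_i)_{i\in G}$ are independent and uniform. With $d_i=\hat a_i-v_i(h)$, it follows that
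$$
\mathbb E_{\mu_0}\exp\Big(\sum_{i\in G}(2\theta\sigma_id_i-2\theta^2d_i^2)\Big)\le1 .
$$
Now apply (7), then $d_i^2\le2(\hat a_i-a_i)^2+2(a_i-v_i)^2$ and (10):
$$
\mathcal R\le K+10\,\mathcal D+2\theta^2\,\mathbb E_\mu\sum_{i\in G}d_i^2\le K+14\,\mathcal D+2\mathcal E.\tag{15}
$$

Finally,
$$
\mathbb E(\hat a_i-a_i)^2=\tfrac12\mathbb E\big(b_i^{G\cup\{i\}}-b_i^{G'\cup\{i\}}\big)^2\le2\,\mathbb E\big(b_i^{G\cup\{i\}}-b_i^{G\cup G'\cup\{i\}}\big)^2 .
$$
Hence $\mathcal D\le2\theta^2\,\mathbb EV\le(K+\Lambda)/192$ by (7). Together with (13), (14) and (15), this proves (9). □

### Proof of Lemma 2

Fix any $B>B_q$; we let $B\downarrow B_q$ at the end. Put
$$
L=\big\lceil\sqrt{q/(mB)}\big\rceil,\qquad M=Lm,\qquad\epsilon=LB,\qquad t_0=\frac q{8e\epsilon}.
$$
Then $\epsilon\le B+\sqrt{qB/m}$. Also $q\le M\epsilon$, so $t_0\le M/21$.

**Step 1: exponential moments from stability.** For $U\subset[n]$, let $I(U)$ consist of the $n-m$ smallest elements of $[2n]\setminus U$, and define
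$$
f^U(x)=\mathbb E\big[\ell(\mathtt A(X_{I(U)}),x)-R(\mathtt A(X_{I(U)}))\,\big|\,\mathcal S_n\big].
$$
This function does not depend on $X_U$, has $\mathscr P$-mean zero, and takes values in an interval of length one. If $F(i)$ is the fold containing $i$, then
$$
T_1:=\widehat R_{\rm CV}-\overline R=\frac1n\sum_if^{F(i)}(X_i).
$$

For a bounded function $h$ with $\mathscr P$-mean zero, let $\psi(h)=\log\int e^h\,d\mathscr P\ge0$. We claim that if $U\subset U'$, $|U'\setminus U|\le4M$ and $h=f^U-f^{U'}$, then
$$
\mathbb E\exp\big(N\psi(th/N)\big)\le e^q\qquad\text{for all real }N\ge m\text{ and }|t|\le t_0.\tag{16}
$$
Adding at most $m$ elements to $U$ replaces at most $m$ elements of $I(U)$. By Definition 2 and the triangle inequality over at most $4L$ such additions, the RV $Y=\frac1m\sum_{x\in\mathcal F'}h(x)$ satisfies $[Y]_q\le4\epsilon$. Markov's inequality gives $\mathbb P(t_0|Y|>r/2)\le e^{-r}$ for $r\ge q$. Integrating,
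$$
\mathbb Ee^{t_0|Y|}\le e^{q/2}+e^{-q/2}\le e^q .
$$
This proves (16) for $N=m$. By convexity, $N\psi(th/N)$ is nonincreasing in $N$, which proves the claim.

We will deduce that
$$
\mathbb E\,e^{tT_1/3}\le\exp(2q+16t^2/n)\qquad\text{for }|t|\le t_0/1000.\tag{17}
$$
By convexity, it suffices to write $T_1$ as a sum of at most three RVs $T$, each satisfying $\mathbb Ee^{tT}\le(e^q+2)e^{16t^2/n}$.

Suppose first that $M>n/4$. Write
$$
T_1=\frac1k\sum_j\frac1m\sum_{i\in F_j}\big(f^{F_j}-f^{[n]}\big)(X_i)+\frac1n\sum_if^{[n]}(X_i).
$$
Jensen's inequality and (16) handle the first term. Hoeffding's lemma handles the second, because $f^{[n]}$ is not random. So (17) holds in this case.

Now assume $p:=M/n\le1/4$, and let $G$ be a $p$-random set independent of the data. We will use
$$
\mathbb E\big[e^{|G|/3}\mathbf 1\{|G|>3M\}\big]\le e^{-2M}\mathbb Ee^{|G|}\le e^{(e-3)M}\le1.\tag{18}
$$
Define
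$$
T_2=\frac1n\sum_i\mathbb E_Gf^{G\cup F(i)}(X_i),\qquad T_3=\frac1n\sum_i\mathbb E_Gf^{G\cup\{i\}}(X_i).
$$
We treat $T_1-T_2$, $T_2-T_3$ and $T_3$ in turn.

**Step 2: from fixed folds to a random test set.** We have
$$
T_1-T_2=\frac1k\sum_j\mathbb E_G\,\frac1m\sum_{i\in F_j}\big(f^{F_j}-f^{F_j\cup G}\big)(X_i).
$$
Apply Jensen's inequality over $j$ and $G$. When $|G|\le3M$, use (16) with $N=m$. Otherwise the exponent is at most $2|t|\le|G|/3$, and (18) applies. Thus $\mathbb Ee^{t(T_1-T_2)}\le e^q+1$.

Next, with $h_i=f^{G\cup F(i)}-f^G$,
$$
T_2-T_3=\frac1M\,\mathbb E_G\sum_{i\in G}h_i(X_i).
$$
Apply Jensen's inequality over $G$. None of the $h_i$ depends on $X_G$. So for fixed $G$ with $0<|G|\le3M$,
$$
\mathbb E\exp\Big(\frac tM\sum_{i\in G}h_i(X_i)\Big)=\mathbb E\exp\Big(\sum_{i\in G}\psi(th_i/M)\Big)\le\frac1{|G|}\sum_{i\in G}\mathbb E\,e^{3M\psi(th_i/M)}\le e^q,
$$
by (16) with $N=3M$. For empty $G$ the exponent is zero, and for $|G|>3M$ it is at most $2|t||G|/M\le|G|/3$. Thus $\mathbb Ee^{t(T_2-T_3)}\le e^q+1$.

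**Step 3: applying Theorem 1.** Draw $2n$ independent examples $X_i^+,X_i^-$ and independent uniform signs $\sigma_i$, and realize the sample as $X_i=X_i^{\sigma_i}$. For $i\in U$, put
$$
b_i^U(\sigma)=\tfrac12\big(f^U(X_i^+)-f^U(X_i^-)\big),
$$
where $f^U$ is computed from the selected sample. Given the pairs, these functions meet the requirements of Section 4.1.

The unselected examples are independent of $\mathcal S_n$, and each $f^U$ has mean zero. Hence $T_3=\mathbb E[2Z/M\mid\mathcal S_n]$. Apply Jensen's inequality, and then Theorem 1 conditionally on the pairs with $\lambda=2t/M$:
$$
\mathbb Ee^{tT_3}\le e^{16t^2/n}\,\mathbb Ee^{u^2V/3},\qquad u=272|t|/M\le1 .
$$

Fix $G,G'$ and let $h=f^G-f^{G\cup G'}$. Then $V=\sum_{i\in G}\zeta_i^2$, where $\zeta_i=\frac12(h(X_i^+)-h(X_i^-))$. Given the selected examples outside $G$, the $\zeta_i$ are independent, symmetric and bounded by one. Since $e^{x^2/3}\le\cosh x$ for $|x|\le1$,
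$$
\mathbb E\big[e^{u^2V/3}\mid G,G'\big]\le\mathbb E\Big[\exp\big(|G|\psi(uh/2)+|G|\psi(-uh/2)\big)\,\Big|\,G,G'\Big].
$$
If $|G|,|G'|\le3M$, this is at most $e^q$, by the Cauchy-Schwarz inequality and (16) with $N=6M$; note that $3Mu=816|t|\le t_0$. In the remaining case, $u^2V/3\le\max\{|G|,|G'|\}/3$, and (18) bounds the total contribution by $2$. Thus $\mathbb Ee^{tT_3}\le(e^q+2)e^{16t^2/n}$, and (17) follows.

**Step 4: conclusion.** Use (17) at $\pm t$ with $t=\min\{t_0/1000,\sqrt{qn}\}$. Since $|x|^q\le(q/e)^q(e^x+e^{-x})$,
$$
\|T_1\|_q\le Cq/t\le C'\big(\epsilon+\sqrt{q/n}\big).\qquad\square
$$

### Proof of Lemma 3

The RV $R(\mathtt A(\mathcal S_n))-R(\mathtt A(\mathcal S_n^{-F_j}))$ is a conditional expectation of the RV in Definition 1. Averaging over $j$ gives the first bound.

For the second, reveal the folds in $\mathcal S_n^{-F_j}$ one at a time. Each martingale difference of $R(\mathtt A(\mathcal S_n^{-F_j}))$ is unchanged if we first subtract the risk obtained without the fold being revealed. Its $q$-norm is therefore at most $2\beta_q(n-m,m)$. By (8) and averaging over $j$,
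$$
\|\overline R-\mathbb E\overline R\|_q\le2\sqrt{qk}\,\beta_q(n-m,m).
$$
Revealing single examples gives in the same way
$$
\|R(\mathtt A(\mathcal S_n))-\mathbb ER(\mathtt A(\mathcal S_n))\|_q\le2\sqrt{qn}\,\beta_q(n,1).
$$
The two expectations differ by at most $\beta_2(n,m)$. □

### Proof of Proposition 1

We use that a sum of $N$ independent uniform signs has $q$-norm at least $c\sqrt{qN}$ for $2\le q\le N$ [Hitczenko, 1993]. The assumption on $k$ gives $q\le m$.

(a) The upper bound is (6). Consider a rule whose loss is identically $t$ on samples of size $n$, and identically zero on other samples. It has $\Delta=\bar\beta_q(n,m)=t$. A constant rule whose loss is a fair coin has $\bar\beta_q(n,m)=0$ and $\|\Delta\|_q\ge c\sqrt{q/n}$.

(b) Let $N=\lceil2q/t^2\rceil\ge2m$. An example consists of a uniform cell in $[N]$ and an independent uniform label in $\{-1,1\}$. In each cell, the rule predicts the product of the training labels there, with the empty product equal to one. Under the zero-one loss every hypothesis has risk $1/2$, so $\mathrm{II}=0$.

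Removing $m$ examples changes the prediction in at most $m$ cells. Given the sample, the change in the loss at a fresh example is centered, is bounded by one, and has variance at most $m/N$. Bernstein's inequality gives $\beta_r(n,m)\le C(\sqrt{r/N}+r/m)$ for $r\ge2$. Hence $\bar\beta_q(n,m)\le Ct$.

Let $\Pi_l$ be the product of all labels in cell $l$, or an independent uniform sign if the cell is empty. The $\Pi_l$ are independent uniform signs, independent of the cell assignments. We have $\frac12-\widehat R_{\rm CV}=\frac1{2n}\sum_i\chi_i$, where $\chi_i$ is the label of example $i$ times its held-out prediction.

Suppose example $i$ lies in cell $l$. If no other member of its fold lies there, then $\chi_i=\Pi_l$. Otherwise $\chi_i$ is a product over a nonempty proper subset of the labels in that cell, so it has mean zero given the cells and $\Pi$. Therefore
$$
\mathbb E\big[\tfrac12-\widehat R_{\rm CV}\mid\Pi\big]=\frac{(1-1/N)^{m-1}}{2N}\sum_l\Pi_l .
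$$
Since $(1-1/N)^{m-1}\ge1/2$, Jensen's inequality gives $\|\Delta\|_q\ge c\sqrt{q/N}\ge c't$. □

### Proof of Proposition 2

Put
$$
\kappa=\Big\lfloor\frac q{\log(k+1)}\Big\rfloor,\qquad\Gamma=\sum_{j\le\kappa}\binom kj\le(k+1)^\kappa\le e^q,\qquad N=\lfloor2^{k-1}/\Gamma\rfloor .
$$
For large $q$ we have $\kappa\ge1$ and $N\ge2$. Let the examples be uniform on $\{-1,1\}^N$.

The rule cuts its input into consecutive blocks of length $m$, discarding any remainder. For each coordinate $l$, it counts the number $d_l$ of blocks in which that coordinate has a negative sum. It returns the vector
$$
w_l=\min\Big\{1,\ \frac1\kappa\Big(\min_{l'\ne l}d_{l'}-d_l\Big)_+\Big\},
$$
which has at most one nonzero entry. The loss is $(1+\langle w,x\rangle)/2$, so every hypothesis has risk $1/2$.

Removing a fold lowers each $d_l$ by zero or one. It therefore changes at most two entries of $w$, each by at most $1/\kappa$. By (8), the change in the error on $\mathcal F'$ has $r$-norm at most $\kappa^{-1}\sqrt{r/m}$. Since $\sqrt{q/n}=1/\sqrt{qm}$,
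$$
\bar\beta_q^{\rm fold}(n,m)+\sqrt{q/n}\le\frac{C\log q}{\sqrt{qm}}.\tag{19}
$$

Let $E_l$ be the event that, on the full sample, $d_l=0$ and $d_{l'}>\kappa$ for all $l'\ne l$. These events are disjoint, and their union has probability at least
$$
N2^{-k}(1-N\Gamma2^{-k})\ge\frac1{8\Gamma}\ge\frac{e^{-q}}8 .
$$
On $E_l$, all $k$ hypotheses have $w_l=1$. So $2\Delta$ is the average over the folds of the absolute fold mean of coordinate $l$. These absolute values are independent of the signs that determine $E_l$, and each has expectation at least $c/\sqrt m$ by Khintchine's inequality. Hence $\|\Delta\|_q\ge c'/\sqrt m$. Comparing with (19) completes the proof. □

## References

K. Abou-Moustafa and C. Szepesvári. An a priori exponential tail bound for $k$-folds cross-validation. arXiv:1706.05801, 2017.

P. Bayle, A. Bayle, L. Janson, and L. Mackey. Cross-validation confidence intervals for test error. *NeurIPS*, 2020.

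S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2002.

O. Bousquet, Y. Klochkov, and N. Zhivotovskiy. Sharper bounds for uniformly stable algorithms. *COLT*, 2020.

A. Celisse and B. Guedj. Stability revisited: new generalisation bounds for the leave-one-out. Preprint, 2016.

V. de la Peña and E. Giné. *Decoupling: From Dependence to Independence*. Springer, 1999.

P. Dewasurendra. The sharp tail of uniform stability. arXiv:2608.24098, 2026.

V. Feldman and J. Vondrák. Generalization bounds for uniformly stable algorithms. *NeurIPS*, 2018.

V. Feldman and J. Vondrák. High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. *COLT*, 2019.

P. Hitczenko. Domination inequality for martingale transforms of a Rademacher sequence. *Israel Journal of Mathematics*, 1993.

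S. Kale, R. Kumar, and S. Vassilvitskii. Cross-validation and mean-square stability. *ICS*, 2011.

R. Kumar, D. Lokshtanov, S. Vassilvitskii, and A. Vattani. Near-optimal bounds for cross-validation via loss stability. *ICML*, 2013.

T. Nguyen-Cung and B. T. Nguyen. Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870, 2026a.

T. Nguyen-Cung and B. T. Nguyen. Algorithmic stability I: Concentration in Hilbert space. arXiv:2611.39677, 2026b.

R. Ramer. On nonlinear transformations of Gaussian measures. *Journal of Functional Analysis*, 1974.

E. Rio. Moment inequalities for sums of dependent random variables under projective conditions. *Journal of Theoretical Probability*, 2009.

X.-T. Yuan and P. Li. Exponential generalization bounds with near-optimal rates for $L_q$-stable algorithms. *ICLR*, 2023.
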